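# The Price of Positivity in Metric Graph Advection Message Passing

Claude

*Autonomous unpublished manuscript*

### Worst-Case Depth Barriers for Linear Schemes

## Abstract

MeGA-MP solves advection on a metric graph by passing interpolated time series between nodes, and its error grows with the number of hops. On a tree with steady flow, shifting the time grid of each node removes this growth. We show that no such repair exists on general networks. We consider acyclic networks of depth $L$ with Lipschitz boundary data, bounded travel times and positive log-Lipschitz velocities. Our lower bounds cover every linear scheme that has $n$ features per node and nonnegative coefficients, even if it is optimized for the entire network. For steady flows, the best worst-case error of such schemes is $\Theta(\min\{\sqrt L/n,\,1/\sqrt n\})$. For time-varying flows, a fixed small error requires $n=\Theta(L)$. MeGA-MP attains both bounds. Signed coefficients improve them to $\Theta(1/n)$ and $n=O(\sqrt L\log^3 L)$, which is optimal among all continuous schemes up to the logarithms. The networks that defeat all nonnegative schemes at once are exponentially large. For normalized schemes in which the length of an edge affects only its own message, paths and planar networks of quadratic size suffice.

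## 1 Introduction

Transport through a pipe network can be computed without discretizing the pipes. The signal at a node is a weighted average of delayed signals at its inflow neighbors, so one time series per node is enough. Strotherm et al. (2026) build the message passing operator MeGA-MP on this observation. They bound its error by a sum over inflow paths, without an explicit rate, and they list the accumulation of interpolation errors over many hops as a limitation.

This limitation may look like an artifact of using the same time grid everywhere. Each node could have its own grid, store averages or hidden features, or use message matrices trained for the given network. We ask what such changes can achieve if the scheme remains linear with nonnegative coefficients. This property guarantees nonnegative predictions that increase with the injected concentrations.

**Contributions.** We prove that, in the worst case, these changes gain only a constant factor. This holds at every resolution for steady flows (Section 4) and at every fixed small accuracy for time-varying flows (Section 5). We also construct a signed linear scheme that passes both barriers, and we show that it is nearly optimal (Section 3). Table 1 summarizes the results.

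| Schemes | Steady flows: error at width $n$ | Time-varying flows: width for a fixed error $\varepsilon\le 1/400$ |
|---|---|---|
| MeGA-MP | $\Theta(\min\{\sqrt L/n,1/\sqrt n\})$ | $\Theta(L)$ |
| Best positive linear | $\Theta(\min\{\sqrt L/n,1/\sqrt n\})$ | $\Theta(L)$ |
| Best signed linear, or best continuous | $\Theta(1/n)$ | $\Omega(\sqrt L)$ and $O(\sqrt L\log^3L)$ |

*Table 1: Worst case over networks of any size and of depth at most $L$ that satisfy Assumption 2.1. The width is the number of features per node.*

**Related Work.** Our results connect to barriers for monotone schemes, to water quality simulation and to randomized counting.

Godunov (1959) showed that monotonicity limits linear difference schemes to first order. Tang and Teng (1995) showed that the order $1/2$ for rough data is sharp. Delarue and Lagoutière (2011) explain this order by representing the upwind scheme as a Markov chain. We use their representation, and our steady upper bound for MeGA-MP is their argument with time and space exchanged. The classical lower bounds concern fixed meshes, and a mesh that follows the characteristics avoids them. Lagrangian methods are used for this reason in water networks (Boulos et al., 1995; Rossman and Boulos, 1996). Our lower bounds allow every mesh that is chosen independently of the concentrations, and they need no mesh at all.

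Our main argument bounds how accurately a chain with $n$ states can keep time. Aldous and Shepp (1987) obtained the sharp precision $n^{-1/2}$ for absorption times of time-homogeneous chains in continuous time. Streaming lower bounds for counting (Braverman et al., 2020, 2024; Nelson and Yu, 2022) determine the number of bits up to a constant factor, and hence the number of states up to a polynomial. We need the number of states up to a constant, for an inhomogeneous chain that chooses its own increments by choosing its path. Hard inputs with increments on many scales appear in Aden-Ali et al. (2022). Our averaging lemma is a discrete relative of the estimates of Davie (2007) and Catellier and Gubinelli (2016).

## 2 Background

**Advection on Metric Graphs.** A *network* is a finite directed acyclic graph whose edges point along the flow. Its *depth* is the largest number of edges on a directed path, and its *sources* are the nodes without incoming edges. An edge $e$ has a length $\ell_e$, a cross-section $\alpha_e$ and a velocity $\nu_e:\mathbb R\to(0,\infty)$. Its flow rate is $q_e=\alpha_e\nu_e$. Except at sources, the outflow of a node is at most its inflow, and the difference is consumed there. A network is *steady* if all velocities are constant.

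For $e=uv$, the transport time $\delta_e$ and the mixing weight $w_e$ are given by
$$\int_{t-\delta_e(t)}^t\nu_e(s)\,ds=\ell_e,\qquad w_e(t)=\frac{q_e(t)}{\sum_{e'\text{ into }v}q_{e'}(t)}.$$
Each source $b$ carries boundary data $c_b=g_b$. At all other nodes, advection with complete mixing is described by the recursion of Strotherm et al. (2026),
$$c_v(t)=\sum_{e=uv}w_e(t)\,c_u\big(t-\delta_e(t)\big).\tag{1}$$

**Assumption 2.1 (Regularity).** Each $\log\nu_e$ is $1$-Lipschitz. The numbers $d_e=\sup_t\delta_e(t)$ sum to at most $1$ along every directed path. Each $g_b:\mathbb R\to[0,1]$ is $1$-Lipschitz and vanishes for $t\le0$.

This assumption holds throughout, and the forecast horizon is $[0,3]$. Since $\delta_e'(t)=1-\nu_e(t)/\nu_e(t-\delta_e(t))$, we have
$$\operatorname{Lip}(\delta_e)\le2d_e,\qquad \operatorname{Lip}(\log w_e)\le2.\tag{2}$$
The letters $c$ and $C$ without node indices denote positive absolute constants.

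**MeGA-MP.** Let $n\ge2$ and $h=3/(n-1)$. On an acyclic graph, the summed iterations of MeGA-MP give functions $\hat c_v$ that are piecewise linear on the grid $h\mathbb Z$ and vanish for $t\le0$. At grid points they equal the data at sources and satisfy (1) elsewhere. We take the transport times to be exact.

## 3 Method: Message Passing of Bounded Width

**Definition 3.1 (Schemes).** A *scheme of width $n$* on a network assigns to every node a feature vector $x_v\in\mathbb R^n$ and a prediction $\hat c_v$. The vector $x_v$ depends continuously on the boundary data in the supremum norm, and $\hat c_v$ depends on the data only through $x_v$. The *error* is the supremum of $|\hat c_v(t)-c_v(t)|$ over all data, all nodes and all $t\in[0,3]$.

The scheme is *linear* if
$$x_b=\int_{[0,3]}g_b\,d\mu_b,\qquad x_v=\sum_{e=uv}A_ex_u,\qquad \hat c_v(t)=r_v(t)\cdot x_v,\tag{3}$$
where $\mu_b$ is a vector of finite signed measures, $A_e\in\mathbb R^{n\times n}$, and $r_v$ is measurable. A linear scheme is *positive* if all $\mu_b$, $A_e$ and $r_v$ are nonnegative.

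The width counts all values that a node passes on during the horizon. The coefficients may depend on the whole network, including its downstream part and its future flows.

### 3.1 Positive Schemes

MeGA-MP is positive. So is its trained advection-reaction variant, whose learned factors are positive and independent of the concentrations. MeGA-MP also belongs to the following smaller class, which models transfer to unseen pipe lengths.

**Definition 3.2 (Local rules).** A *local rule* of width $n$ assigns a positive scheme of width $n$ to every network, subject to two conditions. Each feature and each prediction in (3) is an average with total weight one. Changing a length $\ell_e$ affects only the matrix $A_e$, and does so measurably.

Locality is a real restriction. Suppose that a steady network is a tree when directions are ignored. Choose offsets with $\theta_v-\theta_u=\delta_{uv}$ and give node $v$ the grid $\theta_v+h\mathbb Z$. Then (1) needs no interpolation, and we obtain a positive scheme with error $O(1/n)$ at every depth.

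**Theoretical Guarantees.** We first give explicit rates for MeGA-MP. All proofs are in Appendix B.

**Theorem 3.3 (Error of MeGA-MP).** *On every network of depth at most $L$, MeGA-MP has error at most $CL/n$. If the network is steady, the error is at most $C\min\{\sqrt L/n,1/\sqrt n\}$.*

### 3.2 Extended Algorithm: Signed Messages

With signed coefficients, nodes can pass Fourier coefficients. Steady transport acts on these exactly. Time-varying transport creates new frequencies that must be truncated at every node, and $L$ successive truncations could amplify errors exponentially. We prevent this by smoothing the flows and letting the cutoff frequency at level $l$ grow with the number of ones in the binary expansion of $l$. The indexing is that of a binary indexed tree (Fenwick, 1994).

**Theoretical Guarantees.** The resulting widths do not depend on the size or the degrees of the network.

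**Theorem 3.4 (Signed schemes).** *Every steady network has a linear scheme of width $n$ and error at most $C/n$. For $0<\varepsilon\le1$, every network of depth at most $L$ has a linear scheme of error at most $\varepsilon$ and width at most $C(\sqrt L/\varepsilon)\log^3(2L/\varepsilon)$.*

The converse uses the Borsuk–Ulam method of DeVore et al. (1989), and its first part is classical.

**Theorem 3.5 (Continuous schemes).** *On a single steady edge with transport time $1$, every scheme of width $n$ has error at least $1/(2n+2)$. For every $L$, there is a network of depth $L$ on which every scheme of width $n\le\sqrt L/64$ has error at least $1/4$.*

## 4 Example 1: Steady Flow on a Butterfly Network

**Domain.** Let $M$ be a power of $2^{12}$ with $2^{12}\le M\le n/8$. For $1\le l\le M$, let $j(l)$ be the largest integer $j\geq 0$ such that $2^{10j}$ divides $l$. Let $\pi_l$ be the uniform distribution on
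$$\big[\,2^{9j(l)}/n,\ 2\cdot2^{9j(l)}/n\,\big].$$
Most of these delays have order $1/n$, and longer ones occur at regular intervals. One delay from each $\pi_l$ gives a total of at most $(2M/n)\sum_{j\ge0}2^{-j}\le1/2$.

Let $D$ be the smallest power of two larger than $2^{19}nM^2$. The *butterfly* has nodes $(l,z)$ with $0\le l\le M$ and $z\in\{1,\dots,D\}^M$. An edge leads from $(l,z')$ to $(l-1,z)$ whenever $z$ and $z'$ agree outside coordinate $l$. Thus exactly one path joins each source, in layer $M$, to each sink, in layer $0$. All velocities and cross-sections equal $1$. The lengths of the edges leaving layer $l$ are drawn independently from $\pi_l$, and we fix one suitable outcome (Lemma A.7).

**Results and Analysis.**

**Theorem 4.1 (Barrier for steady flows).** *For all $n,L\ge1$, there is a steady network of depth at most $L$ on which every positive scheme of width $n$ has error at least*
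$$c\min\{\sqrt L/n,\ 1/\sqrt n\}.$$
*For every local rule of width $n$, the same bound holds on some steady path with at most $L$ edges.*

Read upstream, a positive scheme is a random walk with $n$ memory states at each node. The endpoints of the walk reveal its path, so an accurate walk must keep track of the total delay. A martingale argument then assigns a time to each state, although the features need not be samples. These times follow the true time with a slowly varying error. Finally, delays on many scales prevent any slowly varying correction from steering the true time into only $n$ prescribed values per node.

## 5 Example 2: Time-Varying Flow on a Galton Board

**Domain.** The *board* of size $R$ has nodes $(i,j)$ with integers $i,j\ge0$ and $i+j\le R$. Put
$$p(t)=\tfrac12+\tfrac14\sin(t-2).$$
A node $(i,j)$ with $i+j<R$ is fed from $(i+1,j)$ with velocity $p(t)$ and from $(i,j+1)$ with velocity $1-p(t)$. All edges have the same cross-section and the length $1/(4R^2)$. Crossing the board therefore takes time at most $1/R$.

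We attach a separate board to each source of the butterfly by identifying that source with the apex $(0,0)$. The cross-section $D$ balances the flow at the apex. For $R\ge2$, the combined network satisfies Assumption 2.1.

**Results and Analysis.**

**Theorem 5.1 (Barrier for time-varying flows).** *For every $n$, there is a network of depth at most $Cn$, with analytic velocities in $[1/4,1]$, on which every positive scheme of width $n$ has error greater than $1/400$. For every local rule of width $n$, the same holds on such a network that is also planar, has $O(n^2)$ nodes, and has in- and out-degrees at most two.*

The source at which a backward walk leaves the board reveals the time to precision $O(R^{-1/2})$. A positive scheme loses precision of order $n^{-1/2}$ in the butterfly. Once $R$ is a large multiple of $n$, the scheme must assign a constant fraction of the water to the wrong sources.

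**Remark 5.2 (Bounded degrees).** Replace each $D$-fold merge and split in the butterfly by a binary tree of very short pipes, and shorten the original edges to preserve all delays. Multiplying matrices turns a positive scheme on the refined network into one on the original network, with the same width and no larger error. The depth grows by a factor $O(\log 2n)$. Hence, for in- and out-degrees at most two, the bounds for all positive schemes hold with $L/\log 2n$ in the bound of Theorem 4.1 and with depth $Cn\log 2n$ in Theorem 5.1.

## 6 Discussion & Conclusion

In the settings of Table 1, MeGA-MP is worst-case optimal among positive linear schemes. Better grids, hidden features and training for a particular network cannot improve the orders. An improvement requires negative coefficients or nonlinear messages, and negative coefficients already give nearly the full gain.

**Limitations.** The butterfly has $\exp(O(M\log n))$ nodes, and the constants in our lower bounds are very small. The results describe worst-case scaling and do not predict errors on benchmark networks. The upper bounds assume acyclic flow of fixed direction. The signed scheme may use dense matrices, so Theorem 3.4 bounds its width and not its running time.

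**Future Work.** We do not know whether networks of polynomial size can defeat globally optimized positive schemes. For time-varying flows, the sharp dependence of the positive width on $\varepsilon$ also remains open.

## References

- I. Aden-Ali, Y. Han, J. Nelson and H. Yu. On the amortized complexity of approximate counting. arXiv:2211.03917, 2022.
- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.
- P. Boulos, T. Altman, P.-A. Jarrige and F. Collevati. Discrete simulation approach for network-water-quality models. *J. Water Resour. Plan. Manag.* 121, 1995.
- M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.
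- R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126, 2016.
- A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.
- F. Delarue and F. Lagoutière. Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.* 199, 2011.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
- P. Fenwick. A new data structure for cumulative frequency tables. *Softw. Pract. Exp.* 24, 1994.
- S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.* 47, 1959.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- J. Nelson and H. Yu. Optimal bounds for approximate counting. *PODS*, 2022.
- L. Rossman and P. Boulos. Numerical methods for modeling water quality in distribution systems: a comparison. *J. Water Resour. Plan. Manag.* 122, 1996.
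- J. Strotherm, L. Hermes, A. Artelt and B. Hammer. MeGA-MP: Metric graph advection message passing. arXiv:2607.05167, 2026.
- T. Tang and Z.-H. Teng. The sharpness of Kuznetsov's $O(\sqrt{\Delta x})$ $L^1$-error estimate for monotone difference schemes. *Math. Comp.* 64, 1995.

## A Details on Theoretical Guarantees

### A.1 Backward Walks

The *exact walk* moves from $(v,t)$ to $(u,t-\delta_e(t))$ along $e=uv$ with probability $w_e(t)$. It stops at a source $B$ at a time $t_{\rm end}\in[t-1,t]$. By (1), $c_v(t)=\mathbb E\,g_B(t_{\rm end})$.

**Lemma A.1 (Perturbed walks).** *Let $e_1,e_2,\dots$ be a random upstream path from $v$ to a source $B$, adapted to a filtration $(\mathcal F_k)$. Put $t_0=t$ and $t_k=t_{k-1}-\delta_{e_k}(t_{k-1})$. Suppose that the conditional law $\hat w$ of $e_{k+1}$ given $\mathcal F_k$ satisfies $|\log(\hat w_e/w_e(t_k))|\le\eta_k$ for all incoming edges $e$, where $\eta_k=0$ once the path has stopped. Then every random time $S$ satisfies*
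$$|\mathbb E\,g_B(S)-c_v(t)|\le\mathbb E|S-t_{\rm end}|+\Big(\mathbb E\sum_k\eta_k^2\Big)^{1/2}.$$

**Lemma A.2 (Feature walks).** *Let a positive scheme have error at most $\varepsilon\le1/2$. There is a Markov chain on pairs (node, feature index) that moves upstream and emits a time $S$ at a source $B$. For each $v$ and $t\in[2,3]$, there is an initial law on the features of $v$ with the following properties.*

1. *The law of $B$ is within total variation distance $2\varepsilon$ of its law under the exact walk from $(v,t)$.*
2. *If each source $b$ has exactly one path to $v$, with exact departure time $t_b$, then $\mathbb E\min\{1,|S-t_B|\}\le2\varepsilon$.*

*For a local rule, the initial, transition and emission laws can be taken to be $r_v(t)$, the entries of the $A_e$, and the $\mu_b$.*

**Lemma A.3 (The board measures time).** *There is a function $Y$ on the sources of the board such that the exact walk from the apex at any time $t\in[1,3]$ satisfies $\mathbb E|Y(B)-t|\le8/\sqrt R$.*

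### A.2 Clocks with Finitely Many States

Let $M=2^{12(J+1)}\le n/8$ as in Section 4. For $0\le j\le J$, put
$$K_j=2^{12(j+1)},\quad P_j=\frac M{K_j},\quad \gamma_j=\frac{2^{7j-21}}n,\quad a_j=\frac{2^{8j-13}}n,\quad s=\frac{2^{-35}\sqrt M}{n}.$$
We write $\operatorname{avg}_l$ for the average over $0\le l<M$. Given a starting time $X_0$ and delays $\delta_1,\dots,\delta_M$, we put $X_l=X_0-\delta_1-\dots-\delta_l$.

**Definition A.4 (Slow sequences).** Divide $\{0,\dots,M-1\}$ into $P_j$ consecutive blocks of length $K_j$. Let $\mathcal N_j$ be the set of sequences $y$ with values in $\gamma_j\mathbb Z$ that are constant on each block and satisfy
$$|y_0|+\sum_{l=1}^{M-1}|y_l-y_{l-1}|\le2P_j\gamma_j.$$
A sequence $\xi\in[-1,1]^M$ is *slow* if, for every $0\le j\le J$, some $y\in\mathcal N_j$ satisfies $\operatorname{avg}_l|\xi_l-y_l|\le2\gamma_j$.

Counting the integer vectors in $\mathbb Z^{P_j}$ of $\ell^1$-norm at most $2P_j$ gives
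$$|\mathcal N_j|\le2^{P_j}\binom{3P_j}{P_j}\le2^{4P_j}.\tag{4}$$

**Lemma A.5 (States carry times).** *Let $X_0,Z_0,(\delta_1,Z_1),\dots,(\delta_M,Z_M),Y$ be random variables, where each $Z_l$ has finite range. Let $\mathcal F_l$ be generated by the variables up to $Z_l$. Suppose that the conditional law of $(\delta_{l+1},\dots,\delta_M,Y)$ given $\mathcal F_l$ depends only on $Z_l$, and that*
$$\mathbb P(|Y-X_M|>s)\le1/100.\tag{5}$$
*Then there are real functions $m_l$ such that $(m_l(Z_l)-X_l)_{0\le l<M}$ is slow with probability at least $4/5$.*

Let $\mathcal U$ be the family of unions of at most $3n$ cells $[ka_0,(k+1)a_0)\subset[-1,5)$ with $k\in\mathbb Z$. Each member has measure at most $3\cdot2^{-13}$, and $|\mathcal U|\le\exp(2^{16}n)$. For $U_0,\dots,U_{M-1}\in\mathcal U$, define
$$f_l^j(x)=\frac{\big|U_l\cap[x-a_j/2,\,x+a_j/2]\big|}{a_j},\qquad H=\sup_{\xi\text{ slow}}\operatorname{avg}_lf_l^0(X_l+\xi_l).$$
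The quantity $H\in[0,1]$ is continuous in $X_0$ and the delays. It measures how well a slow correction can steer the true times into the sets $U_l$.

**Lemma A.6 (Averaging).** *Let $X_0$ be uniform on $[2,3]$ and let $\delta_l\sim\pi_l$, all independently. For all fixed $U_0,\dots,U_{M-1}\in\mathcal U$, we have $\mathbb EH\le1/4$.*

**Lemma A.7 (Choice of lengths).** *The lengths in the butterfly can be chosen so that the following holds for every assignment $v\mapsto U_v\in\mathcal U$. Let $X_0$ be uniform on $[2,3]$, and let $v_0,\dots,v_M$ be an independent uniform upstream path from a sink to a source. Form $H$ from the delays of this path and the sets $U_{v_l}$. Then $\mathbb EH\le1/2$.*

## B Proofs

### B.1 Proof of Lemma A.1

With $w=w(t_k)$, the relative entropy of one step satisfies
$$\mathrm{KL}(\hat w\|w)\le\sum_e(\hat w_e-w_e)\log\frac{\hat w_e}{w_e}\le\sum_e\max\{\hat w_e,w_e\}\,\eta_k^2\le2\eta_k^2.$$
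The vector $w(t_k)$ is determined by $e_1,\dots,e_k$. By convexity and the chain rule, the law of the path has relative entropy at most $2\,\mathbb E\sum_k\eta_k^2$ with respect to the exact path law. By Pinsker's inequality, their total variation distance is at most $(\mathbb E\sum_k\eta_k^2)^{1/2}$. The claim follows because $g_B(t_{\rm end})\in[0,1]$ is a function of the path and $g_B$ is $1$-Lipschitz. ∎

### B.2 Proof of Lemma A.2

Let $g_*(t)=\min\{\max\{t,0\},1\}$. Let $x^*$ and $\hat c^*$ be the features and predictions when every source carries $g_*$. For $t\in[2,3]$, the exact walk ends in $[1,3]$, where $g_*=1$. Hence $|\hat c_v^*(t)-1|\le\varepsilon$.

We use only states with $x^*_{v,i}>0$. Start in $(v,i)$ with probability $r_v(t)_i\,x^*_{v,i}/\hat c_v^*(t)$. Move from $(v,i)$ to $(u,k)$ with probability $A_{uv}(i,k)\,x^*_{u,k}/x^*_{v,i}$. At a source state $(b,k)$, draw $S$ from $g_*\,d\mu_{b,k}/x^*_{b,k}$.

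Consider data of the form $g_b=g_*\psi_b$ with $0\le\psi_b\le1$. Features with $x^*_{v,i}=0$ vanish for these data, and induction along (3) gives $\hat c_v(t)=\hat c_v^*(t)\,\mathbb E\psi_B(S)$. Therefore
$$|\mathbb E\psi_B(S)-c_v(t)|\le2\varepsilon.\tag{6}$$
For a local rule, use the coefficients themselves as probabilities. Then $\hat c_v(t)=\mathbb Eg_B(S)$. Since $0\le\psi_b-g_b\le1-g_*$ and $\mathbb E(1-g_*(S))\le\varepsilon$, inequality (6) holds again.

For the first claim, let $\psi_b$ be $1$ on an arbitrary set of sources and $0$ on the others. For the second, take $g_b(x)=\min\{g_*(x),|x-t_b|\}$ and $\psi_b=g_b/g_*$, with $\psi_b(0)=1$. Then $c_v(t)=0$ and $\psi_b(x)\ge\min\{1,|x-t_b|\}$ on $[0,3]$. ∎

### B.3 Proof of Lemma A.3

The walk stays within time $1/R$ of $t$. Each step therefore increases the first coordinate with conditional probability within $1/(4R)$ of $p(t)$. By orthogonality of martingale differences, the final first coordinate $I$ satisfies
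$$\|I/R-p(t)\|_{L^2}\le\frac1{2\sqrt R}+\frac1{4R}\le\frac1{\sqrt R}.$$
Let $Y\in[1,3]$ minimize $|p(Y)-I/R|$. Since $p'\ge\cos(1)/4\ge1/8$ on $[1,3]$, we have $|Y-t|\le8|I/R-p(t)|$. ∎

### B.4 Proof of Lemma A.5

*Step 1: Construction of the times.* Put $\Delta=Y-X_M$ and
$$N_l=\mathbb E\big[\exp(\mathrm i\Delta/(2s))\mid\mathcal F_l\big].$$
Let $\mathcal G$ be the event that $\mathbb P(|\Delta|>s\mid\mathcal F_l)\le1/10$ for all $l$. By (5) and Doob's maximal inequality, $\mathbb P(\mathcal G)\ge9/10$. On $\mathcal G$ we have $\operatorname{Re}N_l\ge0.9\cos(1/2)-0.1\ge1/2$, and hence $|\operatorname{Arg}N_l|\le\pi/3$.

Consider
$$T_l=Y+\delta_{l+1}+\dots+\delta_M=X_l+\Delta.$$
Its conditional law given $\mathcal F_l$ depends only on $Z_l$. So do its smallest conditional median and the number
$$\zeta_l=\mathbb E\big[\exp(\mathrm iT_l/(2s))\mid\mathcal F_l\big]=\exp(\mathrm iX_l/(2s))\,N_l.$$
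Let $m_l(Z_l)$ be a solution $m$ of $\exp(\mathrm im/(2s))=\zeta_l/|\zeta_l|$ nearest to this median. If $\zeta_l=0$, put $m_l(Z_l)=0$.

On $\mathcal G$, the median lies within $s$ of $X_l$, and the solutions are $X_l+2s\operatorname{Arg}N_l+4\pi s\mathbb Z$. The solution $X_l+2s\operatorname{Arg}N_l$ lies within $4s<2\pi s$ of the median, so it is the nearest one. Thus
$$\xi_l:=m_l(Z_l)-X_l=2s\operatorname{Arg}N_l,\qquad|\xi_l|\le3s\le1\qquad\text{on }\mathcal G.$$

*Step 2: Increments.* The argument is $2$-Lipschitz on $\{\operatorname{Re}z\ge1/2\}$, and $N_l$ is a martingale bounded by $1$. For any deterministic family of nonoverlapping index intervals $[k,l]$, it follows that
$$\mathbb E\Big[1_{\mathcal G}\sum_{[k,l]}(\xi_l-\xi_k)^2\Big]\le16s^2.\tag{7}$$

*Step 3: Slowness.* Fix $j$ and write $K=K_j$ and $P=P_j$. Put
$$W_j=\operatorname{avg}_l|\xi_l-\xi_{K\lfloor l/K\rfloor}|+\frac1P\Big(|\xi_0|+\sum_{k=1}^{P-1}|\xi_{kK}-\xi_{(k-1)K}|\Big).$$
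Apply (7) and Cauchy–Schwarz to the first term, separately for each residue of $l$ modulo $K$, and then to the last sum. This gives
$$\mathbb E[1_{\mathcal G}W_j]\le\frac{4s+3s+4s}{\sqrt P}=11\cdot2^{-8-j}\gamma_j.$$
By Markov's inequality, with probability at least $9/10-22/256>4/5$ the event $\mathcal G$ holds and $W_j\le\gamma_j$ for all $j$.

In this case, let $y$ on block $k$ be a multiple of $\gamma_j$ nearest to $\xi_{kK}$. Rounding adds at most $P\gamma_j$ to the bracket in $W_j$, so $y\in\mathcal N_j$. Moreover, $\operatorname{avg}_l|\xi_l-y_l|\le3\gamma_j/2$. Hence $\xi$ is slow. ∎

### B.5 Proof of Lemma A.6

Write
$$f_l^0=f_l^J+\sum_{j<J}F_l^j,\qquad F_l^j=f_l^j-f_l^{j+1}.$$
The function $f_l^j$ takes values in $[0,1]$ and is $1/a_j$-Lipschitz. Hence $|F_l^j|\le1$ and $\operatorname{Lip}(F_l^j)\le2/a_j$. For any interval $I$, the integral of $f_l^j$ over $I$ differs from $|U_l\cap I|$ by at most $a_j/2$. Therefore
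$$\Big|\int_IF_l^j\Big|\le a_{j+1}.\tag{8}$$

*Step 1: The coarsest scale.* Since $P_J=1$, a slow sequence satisfies $\operatorname{avg}_l|\xi_l|\le4\gamma_J$. Each $X_l$ has density at most $1$. Thus
$$\mathbb E\sup_\xi\operatorname{avg}_lf_l^J(X_l+\xi_l)\le3\cdot2^{-13}+4\gamma_J/a_J\le2^{-5}.$$

*Step 2: A fixed sequence at scale $j<J$.* Fix $y\in\mathcal N_j$. Divide the indices into $M/G$ consecutive groups of length $G=2^{10j}$. Let $V_k\in[-1,1]$ be the average of $F_l^j(X_l+y_l)$ over $kG\le l<(k+1)G$.

For $k\ge1$, condition on all variables except $\delta_{kG}$. Each $X_l$ in group $k$ is then uniform on an interval of length at least $2^{9j}/n$. For $k=0$, the same holds with $X_0$ as the free variable. By (8), the conditional mean of $V_k$ given the variables of the earlier groups is at most
$$a_{j+1}\,n\,2^{-9j}=2^{-5-j}.$$
Let $Q_y$ be the average of the $V_k$ after these conditional means are subtracted. Hoeffding's lemma, applied group by group, gives $\mathbb E\exp(\lambda Q_y)\le\exp(\lambda^2G/(2M))$ for all real $\lambda$.

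*Step 3: All slow sequences.* The last bound and (4) give
$$\mathbb E\max_{y\in\mathcal N_j}Q_y\le\sqrt{2(G/M)\ln|\mathcal N_j|}\le\sqrt{8\ln2\cdot G/K_j}\le3\cdot2^{-6-j}.$$
Replacing a slow $\xi$ by its approximation $y\in\mathcal N_j$ changes $\operatorname{avg}_lF_l^j(X_l+\xi_l)$ by at most $4\gamma_j/a_j=2^{-6-j}$. Scale $j$ therefore contributes at most $6\cdot2^{-6-j}$. Summing gives $\mathbb EH\le2/64+12/64<1/4$. ∎

### B.6 Proof of Lemma A.7

Fix an assignment and draw the lengths as in Section 4. Let $\Psi$ be the mean of $H$ over $X_0$ and the path, viewed as a function of the lengths. Applying Lemma A.6 to each path gives $\mathbb E\Psi\le1/4$.

There are $MD^{M+1}$ edges, and each lies on a fraction $D^{-M-1}$ of the paths. Changing one length therefore changes $\Psi$ by at most $D^{-M-1}$. By McDiarmid (1989), a function of independent variables with coordinate oscillations $\kappa_i$ exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_i\kappa_i^2)$. Hence
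$$\mathbb P(\Psi>1/2)\le\exp\big(-D^{M+1}/(8M)\big).$$
Only layers $0,\dots,M-1$ enter $H$, so there are at most $\exp(2^{16}nMD^M)$ relevant assignments. Since $D>2^{19}nM^2$, the union bound over them is less than one. ∎

### B.7 Proof of Theorem 3.3

Round $t$ at random to an adjacent grid point $\hat t_0$, preserving the mean. Given $\hat t_k$, choose an incoming edge $e$ with probability $w_e(\hat t_k)$, and round $\hat t_k-\delta_e(\hat t_k)$ in the same way to obtain $\hat t_{k+1}$. Then $\hat c_v(t)=\mathbb Eg_B(\hat t_{\rm end})$.

Let $t_k$ be the exact times along the chosen path. Put $\Delta_k=\hat t_k-t_k$, frozen once the path stops. Rounding after edge $e$ has variance at most $\min\{h^2,hd_e\}$, so (2) gives
$$\mathbb E[\Delta_{k+1}^2\mid\mathcal F_k,\,e_{k+1}=e]\le(1+2d_e)^2\Delta_k^2+\min\{h^2,hd_e\}.$$
Divide by $\prod_{i\le k+1}(1+2d_{e_i})^2$, which lies in $[1,\exp 4]$, and sum over the steps. For all $k$, we obtain
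$$\mathbb E\Delta_k^2\le C\big(h^2+\min\{Lh^2,h\}\big)\le C\min\{L/n^2,1/n\}.$$
Now apply Lemma A.1, with $\eta_k=0$ in the steady case and $\eta_k=2|\Delta_k|$ before stopping in the general case. ∎

### B.8 Proof of Theorem 3.4

Restrict $g_b$, $w_e$ and $\delta_e$ to $[-1,3]$, and extend them by reflection to functions of period $8$. This preserves (2) and the Lipschitz bound on $g_b$. It also preserves the solution on $[0,3]$, because exact walks that start there stay in $[-1,3]$.

For steady flows, Jackson's theorem provides a convolution operator that approximates $g_b$ within $C/n$ by a trigonometric polynomial of degree $\lfloor(n-1)/2\rfloor$. Recursion (1) preserves this degree, acts linearly on the coefficients, and does not increase uniform errors. This proves the first claim. We prove the second in four steps.

*Step 1: Smoothing.* Put $\tau=\varepsilon/(C_1\sqrt L)$ with a large constant $C_1\ge2$. A tilde denotes convolution with the centered Gaussian density $\phi$ of variance $\tau^2$, except that $\tilde c$ denotes the solution of (1) for $\tilde g,\tilde w,\tilde\delta$. By (2),
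$$|\tilde g_b-g_b|\le\tau,\qquad|\tilde\delta_e-\delta_e|\le2d_e\tau,\qquad|\log(\tilde w_e/w_e)|\le C\tau.$$
Along an edge, a time discrepancy $\Delta$ between the smoothed and exact walks grows to at most $(1+2d_e)|\Delta|+2d_e\tau$. It therefore stays below $C\tau$. The proof of Lemma A.1 applies to the periodic system with $\eta_k=C\tau$, and gives $|\tilde c-c|\le C\sqrt L\,\tau\le\varepsilon/2$.

*Step 2: Bounds in a complex strip.* For real $x$ and $|y|\le\tau$, we have $|\phi(x+\mathrm iy)|\le2\phi(x)$ and $\int\phi(x+\mathrm iy)\,dx=1$. For $z=x+\mathrm iy$, it follows that $|\tilde g_b(z)|\le2$ and $|\tilde\delta_e'(z)|\le4d_e$. In particular,
$$|\operatorname{Im}(z-\tilde\delta_e(z))|\le\exp(4d_e)\,|y|.\tag{9}$$
Since $|w_e(x-a)-w_e(x)|\le w_e(x)(\exp(2|a|)-1)$, we also have $\tilde w_e(z)=w_e(x)(1+\zeta_e)$ with $|\zeta_e|\le C\tau$. The weights into a node sum to one, so $\sum_ew_e(x)\zeta_e=0$. The inequality $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$ now gives
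$$\sum_{e\text{ into }v}|\tilde w_e(z)|\le1+C\tau^2.\tag{10}$$
Because $L\tau^2\le1$, a product of $L$ such factors is bounded.

Let $\sigma_v\le1$ be the largest sum of $d_e$ along a path ending at $v$, and put $\rho_v=\tau\exp(-4\sigma_v)$. By (9), moving upstream along $uv$ maps the strip $|\operatorname{Im}z|\le\rho_v$ into the strip $|\operatorname{Im}z|\le\rho_u$.

*Step 3: The scheme.* The *level* of a node is the largest number of edges on a path ending there. Insert virtual nodes, fed with weight $1$ and delay $0$, so that every edge joins consecutive levels. The linear maps at these nodes can afterwards be absorbed into the matrices $A_e$.

Let $\chi(l)$ be the number of ones in the binary expansion of $l$, and let $\beta=C_2\log^2(1/\tau)$. For $v$ at level $l$, let $\Pi_v$ truncate a Fourier series to the angular frequencies
$$|\omega|\le\beta\,(1+\chi(l))/\rho_v.$$
Define
$$\hat c_b=\Pi_b\tilde g_b,\qquad \hat c_v=\Pi_v\Big[\sum_{e=uv}\tilde w_e(\cdot)\,\hat c_u\big(\cdot-\tilde\delta_e(\cdot)\big)\Big].$$
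With real Fourier coefficients as features, this is a linear scheme of width $n\le C\beta\log(2L)/\tau$. This is the claimed width. Each $\Pi_v$ has operator norm at most $n$ in the supremum norm.

*Step 4: Stability.* Let $\hat c^{\,l}$ collect the functions at level $l$, and let $\|\cdot\|$ be the supremum over nodes and real times. Let $\mathcal T_{k,l}$ be the smoothed transport from level $k$ to level $l$ without truncation. It is a contraction for this norm.

Put $\eta=C_3\exp(-\beta)/\tau$, where the absolute constant $C_3$ is fixed by the tail estimate below. Since $L\le\tau^{-2}$, a large $C_2$ ensures
$$\eta\,(1+n)^{1+\log_2L}\le\tau.\tag{11}$$
For $l\ge1$, let $2^k$ be the largest power of two dividing $l$, and put $l'=l-2^k$. We prove by induction on $l$ that
$$\|\hat c^{\,l}-\mathcal T_{l',l}\hat c^{\,l'}\|\le\eta(1+n)^k,\qquad\|\hat c^{\,l}-\tilde c^{\,l}\|\le\tau.\tag{12}$$

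We use two standard facts. A trigonometric polynomial $F$ with frequencies in $[-\Omega,\Omega]$ satisfies $|F(x+\mathrm iy)|\le\exp(\Omega|y|)\|F\|$. A periodic entire function bounded by $\Lambda$ on $|\operatorname{Im}z|\le\rho$ has Fourier coefficients of modulus at most $\Lambda\exp(-\rho|\omega|)$. The second fact gives $\|\hat c^{\,0}-\tilde c^{\,0}\|\le\eta$.

Now let $l\ge1$ and $F=\mathcal T_{l',l}\hat c^{\,l'}$. By induction, $\|\hat c^{\,l'}\|\le2$. Since $\chi(l')=\chi(l)-1$, the first fact and Step 2 bound $F_v$ by $C\exp(\beta\chi(l))$ on its strip. Summing its Fourier tail gives
$$\|\Pi_vF_v-F_v\|\le C\exp(-\beta)/\rho_v\le\eta.$$
We pass from $l-1$ to $l'$ by removing the binary digits $2^0,\dots,2^{k-1}$ in this order. By induction and contraction,
$$\|\mathcal T_{l-1,l}\hat c^{\,l-1}-F\|\le\eta\sum_{i<k}(1+n)^i=\eta\,\frac{(1+n)^k-1}{n}.$$
Applying the truncations and adding the tail bound proves the first part of (12). Summing that part over the binary digits of $l$, adding the error at level $0$, and using (11) proves the second. The total error is at most $\tau+\varepsilon/2\le\varepsilon$. ∎

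### B.9 Proof of Theorem 3.5

In both cases we choose data that depend continuously on $z\in\mathbb R^{n+1}$ with $\|z\|_\infty=1$. By the Borsuk–Ulam theorem, some pair $z,-z$ yields the same features at the sink. The error is then at least half the uniform distance between the two exact signals.

For the single edge, take $g=g_*/2+\sum_{i=0}^nz_i\Lambda_i$, with $g_*$ as in Appendix B.2. Here the $\Lambda_i$ are tents of slope $\pm1$ on $n+1$ equal subintervals of $[1,2]$. The signals for $z$ and $-z$ have distance $1/(n+1)$.

For the second claim, take the board of size $L$ and the times $t_i=2+i/n$ for $0\le i\le n$. Let $i(b)$ be the index of a time nearest to $Y(b)$, and put $g_b=g_*\,(1+z_{i(b)})/2$. Choose $i$ with $|z_i|=1$. By Lemma A.3, the exact walk from the apex at time $t_i$ satisfies
$$\mathbb P(i(B)\ne i)\le16n/\sqrt L\le1/4.$$
At this time, the signals for $z$ and $-z$ differ by $|\mathbb Ez_{i(B)}|\ge1/2$. ∎

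### B.10 Proof of Theorems 4.1 and 5.1

*Step 1: Parameters.* If $L<2^{12}$ or $n<2^{15}$, Theorem 4.1 follows from the single edge in Theorem 3.5. Otherwise, let $M$ be the largest power of $2^{12}$ not exceeding $\min\{L,n/8\}$. Take the butterfly of Lemma A.7 and put $\varepsilon=s/200$. Then $\varepsilon\ge c\min\{\sqrt L/n,1/\sqrt n\}$.

For Theorem 5.1, we may assume $n\ge2^{15}$ by adding unused copies of a feature. Let $M$ be the largest power of $2^{12}$ not exceeding $n/8$, so that $s\ge c/\sqrt n$. Attach boards of size $R=\lceil(1600/s)^2\rceil=O(n)$ to the butterfly of Lemma A.7, and put $\varepsilon=1/400$.

In either case, suppose that a positive scheme of width $n$ has error at most $\varepsilon$.

*Step 2: The scheme keeps time.* Choose a uniform sink $v_0$ and an independent uniform $X_0\in[2,3]$, and run the chain of Lemma A.2. Let $Z_l=(v_l,i_l)$ be its state in layer $l$, and let $\delta_l$ be the delay between $v_l$ and $v_{l-1}$.

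In the steady case, put $Y=S$. Lemma A.2(2) gives $\mathbb P(|Y-X_M|>s)\le2\varepsilon/s=1/100$.

In the time-varying case, put $Y=Y(B)$. The event $|Y-X_M|>s$ is determined by $(X_0,v_0,B)$, because $B$ determines $v_M$ and hence the path through the butterfly. Under the exact walk, Lemma A.3 bounds its probability by $8/(s\sqrt R)\le1/200$. By Lemma A.2(1), its probability under the chain is at most $1/200+2\varepsilon=1/100$.

Thus (5) holds in both cases, and the Markov property gives the other hypothesis of Lemma A.5.

*Step 3: Contradiction on the butterfly.* Take the functions $m_l$ of Lemma A.5. For a node $v$ in layer $l<M$, consider those of the at most $n$ values $m_l(v,i)$ that lie in $[0,4]$. Let $U_v\in\mathcal U$ consist of their cells and the two neighbors of each such cell.

If $\xi_l=m_l(Z_l)-X_l$ is slow, then $m_l(Z_l)\in[0,4]$, and so $f_l^0(X_l+\xi_l)=1$ for all $l$. Hence $\mathbb EH\ge4/5$ under the chain.

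On the other hand, $H\in[0,1]$ is a function of $(X_0,v_0,B)$, and the exact walk takes a uniform path through the butterfly. Lemmas A.7 and A.2(1) give $\mathbb EH\le1/2+2\varepsilon<4/5$. This contradiction proves both theorems for general positive schemes.

*Step 4: Local rules.* Replace the butterfly by a path $v_M\to\dots\to v_0$ with unit velocities and cross-sections. In the time-varying case, attach one board of cross-section $1$ at $v_M$. This network is planar, has $O(n^2)$ nodes, and has in- and out-degrees at most two.

Suppose that the rule has error at most $\varepsilon$ for every choice of lengths $\delta_l$ in the supports of the $\pi_l$. Draw these lengths independently from the $\pi_l$. Step 2 gives (5) for every outcome, and hence also on average.

Use the chain for local rules from Lemma A.2. The length $\delta_l$ affects only the transition from $Z_{l-1}$ to $Z_l$. Consequently, the conditional law of $(\delta_{l+1},\dots,\delta_M,Y)$ given $\mathcal F_l$ depends only on $Z_l$. Lemma A.5 gives functions $m_l$ that do not depend on the drawn lengths. As in Step 3, they define fixed sets $U_l\in\mathcal U$ with $\mathbb EH\ge4/5$. This contradicts Lemma A.6. ∎
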